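# A Square-Root Law for Re-sequencing High-Rate Flows on Lossy Paths with Unsynchronized Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a time-sensitive network can lose and reorder packets, in-order delivery increases the worst-case delay. On a path of $K$ elements, each with delay jitter $V$ and reordering late time offset (RTO) $\lambda$, the re-sequencing buffers of Mohammadpour and Le Boudec limit this penalty to $K\lambda$. We ask how much better any deterministic scheme can do. We assume that losses are arbitrary, that clocks are unsynchronized, and that nodes may hold packets and write headers but may not discard or replicate packets. For a flow whose long-term packet rate exceeds $1/\lambda$, we first show that every placement of re-sequencing buffers has a penalty linear in $K$. Then we show that the optimal penalty is $\Theta(\sqrt K)$, the other parameters being fixed. It is attained by a scheme with penalty $O(V\sqrt{K\log n})$, where $n\ge2$ is the number of packets that the source can emit within time $V$. Last, we show that the logarithm cannot be removed: if $V/2\le\lambda\le V$ and $n\ge64K^2$, the optimal penalty is $V\min\{K,\sqrt{K\log n}\}$ up to absolute constant factors.

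## I. Introduction

Time-sensitive networks bound the delay of every packet that they deliver. Their switching fabrics and multi-path sections may reorder packets, and many applications need the order restored [1]–[3]. A node that receives a packet ahead of its turn cannot tell whether the missing packet is late or lost, so it has to wait.

Mohammadpour and Le Boudec [1] quantify this wait. The timeout of a re-sequencing buffer must be at least the reordering late time offset (RTO) at its input. If losses are possible, the buffer can add its whole timeout to the worst-case delay. Moreover, the RTO is amplified by downstream jitter. On a path of $K$ elements with jitter $V$ and RTO $\lambda$, one buffer at the destination therefore costs $\lambda+(K-1)V$, whereas a buffer after every element costs at most $K\lambda$.

Both costs are linear in $K$, but the tightness results of [1] concern one particular buffer algorithm. Our goal is to find out whether linear growth is due to this algorithm or is inherent in the problem. We allow an arbitrary deterministic algorithm at every node, with arbitrary information in packet headers. Like the buffers of [1], nodes rely on local timers, not on a common clock, and they must pass on each packet that they receive exactly once.

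We obtain four results. In the first and the third, the source can emit one packet every $\tau<\lambda$ time units.

1. Choosing where to re-sequence does not remove the linear growth. If every node either restores the order or does nothing, the penalty is at least $K(\lambda-\tau)$ (Theorem 1).
2. Restoring the order only partly does remove it. If the source emits at most $n$ packets within time $V$, a scheme with three header fields has penalty at most $V\big(3+\sqrt{8K\lceil\log_2n\rceil}\big)$ (Theorem 2).
3. The square root cannot be improved. Every scheme has penalty at least $\sqrt{KV(\lambda-\tau)}-V/2$ (Theorem 3).
4. For large bursts, the factor $\sqrt{\log n}$ is necessary too (Theorem 4). In particular, if $\lambda\ge V/2$ and $n\ge64K^2$, then the better of our scheme and per-hop re-sequencing is optimal up to an absolute constant (Corollary 2).

Section II discusses earlier work and Section III defines the model. Section IV treats placements of buffers and presents the new scheme. Section V gives the lower bounds for arbitrary schemes. Section VI combines the bounds, and Section VII concludes. The proofs are in the appendix.

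## II. Related Work

Re-sequencing delay was first studied in stochastic queueing models, see for example [4]. The worst-case theory is due to [1], which is the closest work to ours. Thomas, Mifdaoui and Le Boudec [2] extend it to packet replication and elimination, and analyze how ordering interacts with regulators. RFC 9550 [3] describes timeout-based ordering functions for DetNet. These works study given ordering algorithms. For the setting of Section III, we know of no published scheme whose penalty is sublinear in $K$ for high-rate flows, and of no published lower bound for arbitrary node algorithms.

Dampers [5] remove jitter by measuring the time that a packet spends in an element. They use information that is not available to the buffers of [1] or to our nodes.

We borrow three ideas. Lemma 1 is the shifting argument of Lundelius and Lynch [6]. Keeping groups of packets in order, without ordering the packets inside a group, appears in flush channels [7] and in stop-and-go framing [8]. That a protocol need not pay one timeout per stage is known for consensus under timing uncertainty [9]. What we add is the rule for halving groups in Section IV-B and the loss patterns of Section V.

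## III. Background Information

### A. Network Assumptions

A flow crosses nodes $0,1,\dots,K$. Element $S_h$ connects node $h-1$ to node $h$. A packet that enters an element is either lost or leaves after a delay in $[d,d+V]$. Every element has RTO at most $\lambda$, where $0<\lambda\le V$. This means that if packet $p$ enters before packet $m$ and neither is lost, then $p$ leaves at most $\lambda$ later than $m$. The case $\lambda=V$ describes an element of which only the delay bounds are known.

Every behaviour that meets these constraints is possible. In particular, the number of losses is not limited, and several packets may enter or leave at the same instant. The values $d,V,\lambda$ are given; we do not model their dependence on the traffic that the nodes produce.

The source hands finitely many packets, with sequence numbers $1,2,\dots$, to node 0 at times $A_1\le A_2\le\cdots$. It is constrained by a packet-level arrival curve $\alpha$: any interval $[u,u+t)$ contains at most $\alpha(t)$ emissions. As in [1, Section III], $\alpha$ is integer-valued, sub-additive and left-continuous with $\alpha(0)=0$, so the source can attain this bound. We write $n=\alpha(V)$ and assume $2\le n<\infty$.

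### B. Schemes and Their Penalty

Each node has a clock that shows the true time plus an arbitrary unknown constant. A *scheme* assigns a deterministic algorithm to every node. The algorithms may depend on $K,d,V,\lambda$ and $\alpha$.

A node forwards every packet that it receives exactly once, and creates no packets. It chooses when and in which order to forward them, and what to write in their headers. Its actions at time $t$ depend only on its clock and on the packets received up to $t$, with their local arrival times. Simultaneous arrivals are seen together. Node $K$ forwards to the application, and must do so in increasing order of sequence numbers in every execution.

Let $D_m$ be the time at which node $K$ forwards packet $m$. The *penalty* of a scheme is
$$P=\sup\,(D_m-A_m)-K(d+V),$$
where the supremum is over all executions and all delivered packets. It is the increase in worst-case delay over a path that does no re-sequencing. We call $P^*$ the infimum of $P$ over all schemes. By subtracting $hd$ from all times at node $h$, we assume from now on that $d=0$.

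We use one result from [1, Theorems 2 and 4]: a re-sequencing buffer of unlimited size, whose timeout $T$ is at least the RTO between the source and its input, discards no packet and increases the worst-case delay by at most $T$. With such a buffer at every node, each element receives its packets in order, so $T=\lambda$ suffices. Hence
$$P^*\le K\lambda. \tag{1}$$

*Remark.* The unknown clock offsets matter. With a common clock and timestamps, node $K$ could deliver packet $m$ at time $A_m+K(d+V)$, with no penalty.

### C. Fast Executions

An execution is *fast* if all clocks show the true time and every packet that is not lost crosses each element in zero time. Given the scheme and the emissions, a fast execution is determined by its losses. No information travels upstream, so we can choose the losses element by element, as a function of the times at which packets enter.

Let $s_h(m)$ be the time at which node $h$ forwards packet $m$. It is non-decreasing in $h$.

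**Lemma 1.** *In every fast execution of a scheme with penalty $P$, we have $s_h(m)\le A_m+P$ whenever packet $m$ reaches node $h$.*

Two fast executions *agree at node $h$ before $y$* if, before time $y$, this node forwards the same packets in both, with the same times, order and headers.

**Lemma 2.** *Assume that two fast executions agree at node $h$ before $y$, and that $S_{h+1}$ loses the same packets among those that enter before $y$. Then they agree at node $h+1$ before $y$.*

Lemma 1 is proved in Appendix A. Lemma 2 holds because node $h+1$ has the same input before $y$ in both executions.

## IV. Linear and Square-Root Penalties

### A. Placements of Re-sequencing Buffers

A node is *transparent* if it forwards every packet unchanged on arrival. It is *order-restoring* if it always forwards packets in increasing order of sequence numbers. In each placement considered in [1], every node is of one of these two kinds.

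**Theorem 1.** *Assume that the source can emit $K+1$ packets spaced $\tau$ apart, where $0\le\tau<\lambda$. Every scheme whose nodes are all transparent or order-restoring has penalty at least $K(\lambda-\tau)$.*

The proof is in Appendix B. It loses one packet in front of each order-restoring node.

*Remark.* The order-restoring nodes may use any algorithm. Thus adaptive timeouts, re-shaping and loss notifications in headers do not remove the linear growth.

### B. The Convoy Scheme

The scheme groups consecutive packets into *convoys*. Every node keeps the convoys in order, but only some nodes, called *checkpoints*, sort the packets inside a convoy. Given an integer $B\ge1$, the checkpoints are nodes $B,2B,\dots$ and node $K$.

The header of a packet $m$ contains its convoy number, a bit that says whether the convoy was sent with a single packet, and a *guard* $\gamma(m)$. A node that forwards $m$ at time $s$ writes
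$$\gamma(m)=\max\{0,\ s'+V-s\}, \tag{2}$$
where $s'$ is the last time at which it forwarded a packet with a smaller convoy number. If there is no such packet, it writes $\gamma(m)=0$.

The scheme has four rules. In each of them, packets that come in at a given instant are handled before timers that expire at that instant.

**Forming (node 0).** A packet emitted at time $u$ that does not belong to an earlier convoy opens a new one. This convoy consists of the packets emitted in $[u,u+V)$. They leave together, in order, at time $u+V$.

**Gate (nodes $1,\dots,K$).** An arriving packet $m$ is stored with a timer of duration $\gamma(m)$. If the timer expires while $m$ is stored, the gate releases all stored packets of earlier convoys, in order of convoy number, and then releases $m$. A node that is not a checkpoint forwards released packets at once.

**Closing (checkpoints).** A checkpoint collects the packets released by its gate. A convoy of which some packet has been released is *closed* as soon as one of the following holds:

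- (a) the gate releases a packet of a later convoy;
- (b) time $BV$ has elapsed since the gate released the first packet of this convoy;
- (c) the header shows that the convoy was sent with a single packet.

**Sending (checkpoints).** Closed convoys are treated in order. Let $e$ be the closing time of a convoy. Let $z$ be the departure time assigned to the previous outgoing convoy, initially $-\infty$.

- If $e\le z+V$, the convoy leaves at time $z+V$.
- If $e>z+V$, the convoy is a *leader*. If it contains one packet, it leaves at time $e$. If it contains $k\ge2$ packets, it is split: its $\lceil k/2\rceil$ lowest-numbered packets leave as one convoy at time $e$, and the others as a second convoy at time $e+V$.

Outgoing convoys receive new consecutive numbers. The packets of each one leave together, in order of sequence number.

**Theorem 2.** *Let $L=\lceil\log_2n\rceil$. The convoy scheme delivers in order every packet that is not lost by an element. Its penalty is at most*
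$$V\big(1+2\lceil K/B\rceil+(B-1)L\big). \tag{3}$$
*For $B=\lceil\sqrt{2K/L}\,\rceil$, this is at most $V\big(3+\sqrt{8KL}\big)$.*

The proof is in Appendix C and has three steps. First, the gates keep convoys in order without increasing the worst-case delay. Second, a checkpoint adds at most $2V$ to the delay bound of a convoy that is not a leader. Third, a leader may pay up to $(B+1)V$, but it is then halved. A packet therefore pays this larger amount at most $L$ times.

*Remark.* The scheme does not use the value of $\lambda$.

## V. Lower Bounds for Arbitrary Schemes

### A. The Square Root

Suppose that a node forwards a packet while a lower-numbered one may still arrive. Later packets can tell the downstream nodes that the missing packet never came. If these later packets are lost, however, the possible lateness of the missing packet grows by $V$ at every hop. The next lemma extends this form of the RTO amplification of [1, Theorem 7] to arbitrary schemes.

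Given a node $g<K$ and a time $y$, define
$$\theta_g=y,\qquad \theta_h=y+(h-g-1)V\quad\text{for }g<h\le K. \tag{4}$$
A fast execution is *cut at $(g,y)$* if, for $g\le h<K$, element $S_{h+1}$ loses every packet that enters it at or after $\theta_h$. There may be other losses as well.

**Lemma 3.** *Consider a fast execution that is cut at $(g,y)$ and in which $S_{g+1}$ loses a packet $p$ with $s_g(p)\ge y-\lambda$. Let $m>p$ be a packet that reaches node $g+1$ and is then either delivered or lost by the cut. Then $s_h(m)\ge\theta_h$ for some node $h>g$.*

The proof is in Appendix D. We call the first such node the *crossing node* of $m$.

**Theorem 3.** *Assume that the source can emit $M+1$ packets spaced $\tau$ apart, where $M\ge1$ and $0\le\tau<\lambda$. Every scheme has penalty*
$$P\ge\min\Big\{M(\lambda-\tau),\ \sqrt{KV(\lambda-\tau)+V^2/4}-V/2\Big\}.$$

The proof is in Appendix E. By Lemma 3, a scheme can postpone the wait caused by a loss for at most $1+P/V$ hops. Once the wait has taken place, we lose another packet. Each such round adds $\lambda-\tau$ to the delay.

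*Remark.* On short paths, little can be gained over [1]. If $M\ge K$, the theorem gives $P(P+V)\ge KV(\lambda-\tau)$. Together with (1), this yields
$$\frac{K(\lambda-\tau)}{1+K\lambda/V}\le P^*\le K\lambda .$$

### B. The Logarithm

One cut delays only the packets that are forwarded just before it, and it destroys those that follow. The next lemma combines many cuts, placed at successive nodes and at *decreasing* times, so that a substantial fraction of the packets is delayed and survives.

Fix a scheme and the emissions. A triple $(h,N,f)$ is *reachable* if, in some fast execution, node $h$ forwards at least $N$ packets at or after time $f$.

**Lemma 4.** *Let $w$ and $\ell$ be positive integers with $\ell V\ge w\lambda$. Assume that $(h,N,f)$ is reachable, $N\ge6w^2$ and $h+2w\ell\le K$. Then there are an integer $u\ge1$ and a node $h'\le h+4uw\ell$ such that $(h',\,36^{-u}N,\,f+uw\lambda)$ is reachable.*

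**Theorem 4.** *Let $J$ be an integer with $1\le J\le K/8$. Assume that the source can emit at least $36^JKV/\lambda$ packets within an interval of length $\lambda/2$. Every scheme has penalty*
$$P\ge\min\Big\{\frac{K\lambda}{16},\ \frac{\sqrt{JKV\lambda}}{12}\Big\}.$$

Lemma 4 is proved in Appendix F. The theorem follows by iterating the lemma (Appendix G).

## VI. Application to the Optimal Penalty

The long-term packet rate of the flow is $\inf_{t>0}\alpha(t)/t$.

**Corollary 1.** *Assume that the long-term packet rate is $1/\tau$ with $\tau<\lambda$. Then*
$$\sqrt{KV(\lambda-\tau)}-\frac V2\ \le\ P^*\ \le\ V\Big(3+\sqrt{8K\lceil\log_2n\rceil}\Big).$$
*Thus $P^*=\Theta(\sqrt K)$ for fixed $V,\lambda,\alpha$, whereas every placement of re-sequencing buffers has penalty at least $K(\lambda-\tau)$.*

**Corollary 2.** *There are absolute constants $c,C>0$ such that, if $V/2\le\lambda\le V$ and $n\ge64K^2$, then*
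$$c\,V\min\big\{K,\sqrt{K\log n}\big\}\ \le\ P^*\ \le\ C\,V\min\big\{K,\sqrt{K\log n}\big\}.$$

Both corollaries are proved in Appendix H.

*Remark.* In the range of Corollary 2, the bound $K\lambda$ of [1] is optimal up to a constant factor exactly when $\log n=\Omega(K)$, that is, when bursts are exponential in the length of the path.

*Example.* Take $\lambda=V$ and a source that emits at most one packet every $V/4$ time units, so that $n=4$. The table gives the penalties in units of $V$. The convoy scheme uses $B=\sqrt K$ in (3).

| $K$ | Any scheme (Theorem 3) | Convoy scheme (Theorem 2) | Any placement (Theorem 1) |
|---|---|---|---|
| 25 | $\ge3.8$ | $\le19$ | $\ge18.75$ |
| 100 | $\ge8.1$ | $\le39$ | $\ge75$ |
| 400 | $\ge16.8$ | $\le79$ | $\ge300$ |

The guaranteed gain thus appears on long paths, much longer than those in the case studies of [1].

## VII. Conclusion

On a lossy path with unsynchronized clocks, the delay that in-order delivery must add to a flow of packet rate above $1/\lambda$ grows as the square root of the number of hops. No placement of re-sequencing buffers attains this rate. When $\lambda\ge V/2$ and $n\ge64K^2$, our bounds match up to an absolute constant in all parameters.

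They do not determine the dependence on $\lambda/V$ when this ratio is small, nor whether the factor $\sqrt{\log n}$ is needed when $n$ is small compared with $K$. It also remains to account for the effect of convoys on the jitter bounds of shared queues.

## Appendix: Proofs

### A. Proof of Lemma 1

Remove all losses after node $h$. This does not affect nodes $0,\dots,h$, and $m$ is now delivered at some time $D\ge s_h(m)$.

Next, keep the same losses, give every other packet the delay $V$ in every element, and set the clock of each node $i$ back by $iV$. The elements preserve order, so this execution is valid. By induction on $i$, node $i$ sees the same input in local time as before. Hence $m$ is delivered at true time $D+KV$. The definition of $P$ gives $D+KV-A_m\le KV+P$. ∎

### B. Proof of Theorem 1

Let $h_1<\dots<h_q=K$ be the order-restoring nodes other than node 0, and let $h_0=0$. Emit packets $1,\dots,K+1$ at times $A_m=(m-1)\tau$. Consider the fast execution in which $S_{h_{j-1}+1}$ loses packet $j$, for $j=1,\dots,q$, and nothing else is lost. We show by induction on $j$ that node $h_j$ forwards nothing before time $h_j\lambda$. This is clear for $j=0$.

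For $j\ge1$, modify the execution so that packet $j$ is not lost and instead takes time $\lambda$ in each element between nodes $h_{j-1}$ and $h_j$. This is valid, because the delays in each element differ by at most $\lambda$. By the induction hypothesis, packet $j$ reaches node $h_j$ no earlier than $h_j\lambda$.

The nodes in between are transparent, so the other packets reach node $h_j$ exactly as before. They all have numbers larger than $j$. Therefore node $h_j$ forwards nothing before $h_j\lambda$ in the modified execution. It has the same input before that time in the original execution, which completes the induction.

Lemma 1, applied to packet $q+1$, gives $K\lambda\le q\tau+P\le K\tau+P$. ∎

### C. Proof of Theorem 2

We maintain the following invariant at node 0 and at every checkpoint:

> (I) Packets leave in order of sequence number, in convoys whose departure instants are at least $V$ apart.

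It holds at node 0, where every convoy has at most $n$ packets and every packet waits at most $V$. Assume that it holds at node $h$, and let $h+b$ be the next checkpoint, so that $b\le B$. Let $t_c$ be the departure time of convoy $c$ from node $h$.

**Step 1: the gates.** We claim that, for $1\le i\le b$, the gate of node $h+i$ releases packets in non-decreasing order of convoy number, and releases those of convoy $c$ during $[t_c,\,t_c+iV]$. By (I), the same statement holds with $i=0$ for the departures from node $h$. We proceed by induction on $i$.

Let $m$ be a packet of convoy $c$ that leaves node $h+i-1$ at time $s$ and reaches node $h+i$ at time $a\in[s,s+V]$. By the induction hypothesis, node $h+i-1$ forwards no packet of an earlier convoy after $m$. If it forwards none at all, then $\gamma(m)=0$ and $m$ is released at $a\le t_c+iV$.

Otherwise, all such packets have left by the time $s'$ in (2). Those that are not lost arrive by
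$$s'+V\le s+\gamma(m)\le a+\gamma(m).$$
So whenever a timer expires, all surviving packets of earlier convoys have arrived. The gate releases them first, which proves the claim on order.

By (I) and the induction hypothesis, $s'\le(t_c-V)+(i-1)V$ and $s\le t_c+(i-1)V$. Hence $m$ is released no earlier than $t_c$ and no later than
$$a+\gamma(m)\le\max\{s,\,s'+V\}+V\le t_c+iV .$$

**Step 2: the checkpoint.** No convoy is closed before the gate has released all its surviving packets. For rule (a), this follows from the order in Step 1. For rule (b), the timer expires no earlier than $t_c+BV\ge t_c+bV$. For rule (c), it is clear. By rule (a), convoys close in order. The sending rule then gives (I) at node $h+b$. At node $K$, this proves in-order delivery.

Index by $c=1,2,\dots$ only those convoys of which some packet reaches node $h+b$. Let $u_c=t_c+bV$, and let $e_c$ be the closing time of convoy $c$. By (I), Step 1 and rules (a) and (b),
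$$e_c\le u_c+BV,\qquad e_c\le u_{c+1},\qquad u_{c+1}\ge u_c+V, \tag{5}$$
where the last two inequalities apply if convoy $c+1$ exists. There are three cases.

1. *Convoy $c$ is not a leader.* Convoy 1 is a leader, so there is a last leader $c_0<c$. Its last part leaves by $e_{c_0}+V$, and the next convoys up to $c$ follow at intervals of $V$. By (5), convoy $c$ leaves by
$$e_{c_0}+(c-c_0+1)V\le u_{c_0+1}+(c-c_0+1)V\le u_c+2V .$$
2. *Convoy $c$ is a leader and left node $h$ with one packet.* By rule (c), it leaves at $e_c\le u_c$.
3. *Convoy $c$ is a leader and left node $h$ with $k\ge2$ packets.* Its packets leave by $u_c+(B+1)V$, in convoys of size at most $\lceil k/2\rceil$.

**Step 3: summing along the path.** Follow one delivered packet. The size of its convoy is initially at most $n\le2^L$ and never increases. Hence case 3 applies to it at most $L$ times. There are $\lceil K/B\rceil$ checkpoints, so its delay is at most
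$$V+KV+2V\lceil K/B\rceil+(B-1)VL .$$
This proves (3). For $B=\lceil\sqrt{2K/L}\,\rceil$, we have $2\lceil K/B\rceil\le2+\sqrt{2KL}$ and $(B-1)L\le\sqrt{2KL}$, which gives the last statement. ∎

### D. Proof of Lemma 3

If $m$ is lost by the cut after node $g+1$, the conclusion holds by the definition of the cut. So it suffices to show that $m$ is not delivered before $\theta_K$.

We build a second execution, with the same clocks, that is identical to the given one up to node $g$. In it, packet $p$ is never lost. It leaves $S_{g+1}$ at time $\max\{y,s_g(p)\}$ and takes time $V$ in every later element. Consider any other packet that enters $S_{h+1}$, with $h\ge g$. It is lost if it enters at or after $\theta_h$, or if this element loses it in the given execution. Otherwise it takes zero time.

By (4), packet $p$ reaches each node $h>g$ at or after $\theta_h$. The second execution is valid. In $S_{g+1}$, all delays lie in $[0,\lambda]$. In each later element, $p$ is the last packet to enter among those that are not lost, so no packet overtakes it.

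We show by induction that each node $h>g$ has the same input in both executions, apart from $p$. This is true for $h=g+1$. If it is true for $h$, then node $h$ acts identically before $\theta_h$. Everything that it forwards from $\theta_h$ on, apart from $p$, is lost in both executions. Hence it is true for $h+1$.

In particular, node $K$ acts identically before $\theta_K$. If it delivered $m$ before $\theta_K$, then in the second execution it would deliver $m$ before $p$, which is forbidden. ∎

### E. Proof of Theorem 3

Assume $P<M(\lambda-\tau)$. We prove that $P(P+V)\ge KV(\lambda-\tau)$, which gives the second term of the minimum.

Emit packets $1,\dots,M+1$ at times $A_m=(m-1)\tau$. We construct nodes $0=h_0<h_1<\cdots$. Let $E_j$ be the fast execution in which $S_{h_{i-1}+1}$ loses packet $i$, for $i=1,\dots,j$, and nothing else is lost. We maintain the property that
$$\text{in }E_j,\text{ node }h_j\text{ forwards nothing before time }j\lambda. \tag{6}$$
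It holds for $j=0$. If it holds for some $j\le M$, then Lemma 1, applied to packet $j+1$, gives
$$j(\lambda-\tau)\le P, \tag{7}$$
and therefore $j<M$.

Suppose that $h_j<K$. Put $g=h_j$, $y=(j+1)\lambda$ and $p=j+1$. Let $X$ be the fast execution that has the losses of $E_{j+1}$ and is also cut at $(g,y)$. By Lemma 2, $X$ and $E_{j+1}$ agree before $y$ at every node. By (6), $s_g(p)\ge y-\lambda$, so Lemma 3 applies in $X$ to every packet that reaches node $g+1$. Thus node $K$ forwards nothing before $y$, in either execution.

Let $h_{j+1}$ be the first node after $g$ that forwards nothing before $y$. Then (6) holds for $j+1$.

If $h_{j+1}\ge g+2$, node $h_{j+1}-1$ forwards some packet $m$ before $y$. Then $A_m<y$, and the crossing node $h$ of $m$ in $X$ is at least $h_{j+1}$. By Lemma 1, applied in $X$,
$$y+(h_{j+1}-g-1)V\le s_h(m)\le A_m+P<y+P .$$
So in all cases $h_{j+1}-h_j\le1+P/V$.

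The construction ends with $h_q=K$ for some $q$. By (7),
$$K\le q\Big(1+\frac PV\Big)\le\frac{P}{\lambda-\tau}\Big(1+\frac PV\Big). \qquad ∎$$

### F. Proof of Lemma 4

Keep the losses in $S_1,\dots,S_h$ that make $(h,N,f)$ reachable. Let $\mathcal M$ be the set of packets that node $h$ forwards at or after $f$. Put
$$g_j=h+j\ell\quad(0\le j\le2w),\qquad y_k=f+k\lambda\quad(0\le k\le w).$$
For $1\le k\le w$, *window* $k$ is the interval $[y_{k-1},y_k)$. A *cell* is a pair $(j,k)$ with $0\le j<2w$ and $1\le k\le w$.

**Step 1: a reference execution.** Define a fast execution $E$ as follows. For each cell $(j,k)$, element $S_{g_j+1}$ loses the lowest-numbered packet $p(j,k)$ that node $g_j$ forwards in window $k$, if there is one. Nothing else is lost after node $h$.

These losses number at most $2w^2\le N/3$, so at least $2N/3$ packets of $\mathcal M$ reach node $g_{2w}$. If this node forwards at least $N/3$ of them at or after $y_w$, the lemma holds with $u=1$ and $h'=g_{2w}$.

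Otherwise there is a set $\mathcal M'$ of at least $N/3$ packets that each of the nodes $g_0,\dots,g_{2w}$ forwards during $[f,y_w)$. Say that $m\in\mathcal M'$ *rests* in cell $(j,k)$ if both $g_j$ and $g_{j+1}$ forward it in window $k$.

The window of $m$ is non-decreasing in $j$ and changes at most $w-1$ times. So $m$ rests in at least $w$ cells, and these cells have distinct values of $j+k$. The sum $j+k$ takes fewer than $3w$ values. Hence there is a $\sigma$ such that at least $|\mathcal M'|/3\ge N/9$ packets rest in a cell with $j+k=\sigma$. From now on we consider only these packets and their cells. Such a cell is determined by $j$.

**Step 2: one cut for each cell.** For a cell $(j,k)$, let $X_j$ be the fast execution that equals $E$ up to node $g_j$ and afterwards has exactly the following losses:

- (R1) it is cut at $(g_j,y_k)$;
- (R2) element $S_{g_j+1}$ loses $p(j,k)$;
- (R3) a packet that enters an element before $y_{k-1}$ is lost if that element loses it in $E$.

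By Lemma 2,
$$X_j\text{ and }E\text{ agree before }y_{k-1}\text{ at all nodes}, \tag{8}$$
and they agree before $y_k$ at all nodes up to $g_{j+1}$.

Let $m$ rest in $(j,k)$. It is not lost in $E$, so $m>p(j,k)$. In $X_j$, it leaves node $g_j$ at or after $y_{k-1}$, so only (R1) can lose it. Also, it leaves node $g_{j+1}$ before $y_k$. By Lemma 3, it has a crossing node in $X_j$, which comes after $g_{j+1}$. We write this node as
$$x(m)=g_j+1+i(m),\qquad i(m)\ge\ell .$$

Let $u(m)\in\{1,2,4,\dots\}$ be such that $u(m)\ell\le i(m)<2u(m)\ell$. The numbers $1/(2u)$ sum to 1 over the powers of two. So some value $u$ is taken by at least $N/(18u)$ of our packets. Divide these according to the residue of $j$ modulo $2u$, and let $\mathcal H$ be a largest class. Then
$$|\mathcal H|\ge\frac{N}{36u^2}\ge36^{-u}N .$$

**Step 3: combining the cuts.** Let $Y=f+uw\lambda$, and note that $Y\ge y_w$. List the cells of the packets of $\mathcal H$ as $(j_1,k_1),\dots,(j_q,k_q)$, with $j_1<\dots<j_q$. Then $j_{r+1}\ge j_r+2u$ and $k_{r+1}<k_r$. Put $G_r=g_{j_r}$ for $r\le q$, and $G_{q+1}=K$.

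Define a fast execution $Z$ that equals $E$ up to node $G_1$. Between nodes $G_r$ and $G_{r+1}$, the elements apply the rules (R1)–(R3) of $X_{j_r}$ to the packets that enter before $Y$. They lose no packet that enters at or after $Y$. We prove by induction on $r$ that

- (i) $Z$ and $E$ agree at node $G_r$ before $y_{k_r}$;
- (ii) $Z$ and $X_{j_r}$ agree at nodes $G_r+1,\dots,G_{r+1}$ before $Y$.

Statement (i) holds for $r=1$. Assume that it holds for $r$. The packets that enter $S_{G_r+1}$ before $y_{k_r}$ are then the same in $Z$ and $X_{j_r}$, and are treated alike. Those that enter during $[y_{k_r},Y)$ are lost in both, by (R1). So node $G_r+1$ has the same input before $Y$ in both executions. The rules depend only on the element, the packet and its entry time, so Lemma 2 gives (ii). If $r<q$, then (ii), (8) and $y_{k_{r+1}}\le y_{k_r-1}$ give (i) for $r+1$.

Now let $m\in\mathcal H$ rest in $(j_r,k_r)$. We have $x(m)\le K$ and $x(m)\le G_r+2u\ell$, so $x(m)\le G_{r+1}$. In $X_{j_r}$,
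$$s_{x(m)}(m)\ge y_{k_r}+i(m)V\ge f+u\ell V\ge Y .$$

Let $x'\le x(m)$ be the first node that forwards $m$ at or after $Y$ in $X_{j_r}$. Node $G_r+1$ forwards $m$ before $y_{k_r}$, so $x'\ge G_r+2$. By (ii), $m$ enters $S_{x'}$ at the same time, before $Y$, in $Z$ and in $X_{j_r}$. It therefore reaches node $x'$ in $Z$ too. By (ii) again, node $x'$ does not forward it before $Y$ in $Z$. Thus it is forwarded at or after $Y$, and it is never lost afterwards.

Let $h'=\max_{m\in\mathcal H}x(m)$. In $Z$, node $h'$ forwards every packet of $\mathcal H$ at or after $Y$. Finally, $h'\le h+2w\ell+2u\ell\le h+4uw\ell$. ∎

### G. Proof of Theorem 4

Put
$$\xi=\min\Big\{\frac K{4J},\ \sqrt{\frac{KV}{8J\lambda}}\Big\},\qquad w=\lfloor\xi\rfloor,\qquad \ell=\Big\lceil\frac{w\lambda}V\Big\rceil .$$
Since $J\le K/8$ and $\lambda\le V$, we have $\xi\ge1$, and so $w\ge\xi/2$. Since $\ell\le\max\{1,\,2w\lambda/V\}$, the definition of $\xi$ gives
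$$4Jw\ell\le K,\qquad 6w^2\le KV/\lambda. \tag{9}$$

Emit $N\ge36^JKV/\lambda$ packets during $[0,\lambda/2]$. Call an integer $U\ge0$ *good* if $(h,\,36^{-U}N,\,Uw\lambda)$ is reachable for some node $h\le4Uw\ell$. The integer 0 is good. If $U<J$ is good, then (9) shows that the hypotheses of Lemma 4 hold, so $U+u$ is good for some $u\ge1$. Hence some $U\ge J$ is good.

Since $36^{-U}N>0$, in some fast execution at least one packet is forwarded at or after time $Jw\lambda$. By Lemma 1,
$$P\ge Jw\lambda-\frac\lambda2\ge\frac{Jw\lambda}2\ge\frac{J\xi\lambda}4=\min\Big\{\frac{K\lambda}{16},\ \sqrt{\frac{JKV\lambda}{128}}\Big\}.$$
The theorem follows, since $\sqrt{128}<12$. ∎

### H. Proofs of Corollaries 1 and 2

**Corollary 1.** Since $\alpha$ is integer-valued and $\alpha(t)\ge t/\tau$, we have $\alpha(t)\ge\lceil t/\tau\rceil$. The source can therefore emit any number of packets spaced $\tau$ apart. The statements follow from Theorem 1, Theorem 2, and Theorem 3 with $M$ large. ∎

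**Corollary 2.** The upper bound follows from (1) and Theorem 2. For the lower bound, the source can emit $n$ packets within an interval of length $V$. Hence it can emit at least $n/4$ packets within an interval of length $V/4\le\lambda/2$.

If $K<8$, apply Theorem 3 with $M=1$ and some $\tau\le V/4$. Then $\lambda-\tau\ge V/4$, so $P^*\ge V/5\ge KV/35$.

If $K\ge8$, let $J=\min\{\lfloor K/8\rfloor,\ \lfloor\log_{36}\sqrt n\rfloor\}$. Since $\sqrt n\ge8K\ge64$, we have $J\ge1$ and
$$36^JKV/\lambda\le2K\sqrt n\le n/4 .$$
Theorem 4 applies and gives
$$P^*\ge V\min\Big\{\frac K{32},\ \frac{\sqrt{JK/2}}{12}\Big\}.$$
The result follows, because $J\ge\min\{K/16,\ (\log_{36}n)/4\}$. ∎
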